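# Asymptotically Optimal Life-Long Multi-Robot Path Planning on Grids with Dispersed Random Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In life-long multi-robot path planning (MRPP), a robot receives a new goal whenever it reaches its current one. The objective is throughput, the long-run number of goals reached per unit time. Guo and Yu showed that Rubik Tables with highways guarantee $2/9$ of the optimal throughput on square grids with uniform goals, at robot density up to $1/3$. We determine the optimal throughput to first order and attain it within a factor $1-\varepsilon$ by an online polynomial-time policy.

Specifically, take an obstacle-free $m\times m$ grid with $n\sim\rho m^2$ robots, for any fixed $0<\rho<1$. Let pickups and deliveries be drawn independently from known distributions of bounded density. As $m\to\infty$, the optimal throughput is $(\Lambda(\rho)+o(1))m$, where $\Lambda$ is the value of a continuous flow program. The upper bound holds even when all goals are known in advance. The policy works even for solid robots that need a fixed time to accelerate, brake and turn. For uniform goals and $\rho\le4/5$, the optimum is $(1+o(1))\frac{3n}{2m}$, as if robots could pass through one another. Under stated density limits, the flow formula extends to warehouses with evenly spaced single-lane aisles, and the $\frac{3n}{2m}$ formula extends to the parcel-sorting map of Guo and Yu.

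## I. Introduction

We study life-long MRPP, also called lifelong multi-agent path finding [3, 4], on two-dimensional grids with and without regularly placed obstacles. The problem models robotic warehouses and parcel-sorting floors [5], where robots alternate between pickups and deliveries indefinitely. The basic design question is how many tasks per unit time a given floor and fleet can sustain.

For one-shot MRPP, Guo and Yu [1] obtained asymptotic makespan ratios of at most $1.5$ on dense random instances. Running their algorithm in batches gives throughput about $\frac{n}{3m}$ for uniform goals, which is $2/9$ of the bound $\frac{3n}{2m}$ obtained by ignoring collisions. They proposed better life-long algorithms, and robots that must accelerate and turn, as directions for further work.

This paper addresses both. Goals are random and *dispersed*: no vertex is drawn with more than a fixed multiple of the uniform probability. The density $\rho=\lim n/m^2$ is fixed and positive, and $m\to\infty$. We establish the following.

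- On the obstacle-free grid, for every $\rho<1$, the optimal throughput is $(\Lambda(\rho)+o(1))m$. For each fixed $\varepsilon>0$, an online polynomial-time policy comes within a factor $1-\varepsilon$ of the best plan that knows all future goals (Theorem 9).
- The function $\Lambda$ is concave and nondecreasing. Thus, on that grid and below full density, adding robots never lowers the optimal throughput to first order.
- For uniform goals on that grid, the collision-ignoring bound $\frac{3n}{2m}$ is attained exactly when $\rho\le\rho^*$, for a threshold $\rho^*\in[4/5,1)$ (Proposition 10).
- On maps with evenly spaced single-lane aisles, the flow formula holds when $\rho$ is below both the fraction of rows and the fraction of columns that are aisles. It also gives the maximum throughput over all fleet sizes (Theorem 9).
- On the parcel-sorting map of [1] with uniform goals, the optimum is $(1+o(1))\frac{3n}{2m}$ for $\rho\le8/15$ (Corollary 11). The density supported on this map in [1] is $2/9$.

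All of these results hold in the standard discrete model. They also hold, with the same constants, for non-overlapping unit-square robots that pay a fixed overhead for every straight move. The results are asymptotic, and the grid sizes that our proofs require are far beyond practical ones.

The main difficulty is that a flow solution may fill a region almost completely with traffic in all four directions. Robots in such a region can neither wait nor give way without losing a constant factor. We therefore make the streams pass through one another at full speed. They do so along diagonal stripes, which are re-formed during short synchronized stops. Rubik Tables then handle the final approach to each goal.

**Related work.** For one-shot MRPP on grids, constant-factor makespan guarantees appear in [6, 7], and the $1.x$ guarantees of [1] are developed further in [2]. For the life-long problem, scalable methods include rolling-horizon planning [8], priority inheritance [9], and congestion-aware guidance [10, 11]. Guarantees in this line mostly concern whether goals are eventually reached [9, 12]. The effects of turning and acceleration are studied experimentally in [13, 14]. We know of no earlier work that determines the leading constant of the optimal throughput at positive density.

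In dynamic packet routing on meshes, greedy routing sustains rates close to capacity when queues are unbounded [15], and a constant fraction of capacity is achievable with bounded buffers [16]. In MRPP a vertex holds one robot, and waiting robots occupy the same space as moving ones.

Several ingredients have precedents. Conflict-free periodic platoons on one-way street grids appear in rhythmic traffic control [17]. Geft [18] uses the fact that robots moving in two perpendicular directions from different diagonals cannot meet. Our flow program is a hard-capacity version of the path-measure model of congested transport in [19].

**Organization.** Sec. II gives the model, two rearrangement tools and the flow program. Sec. III proves the upper bound. Sec. IV develops the motion primitives, and Sec. V assembles them into a policy. Sec. VI treats uniform goals, and Sec. VII concludes.

## II. Preliminaries

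### A. Life-Long Multi-Robot Path Planning on Grids

**Maps.** Fix a period $p\ge1$ and nonempty sets $X,Y\subseteq\mathbb Z_p$. Column $x$ is a *street* if $x\bmod p\in X$, and row $y$ is a street if $y\bmod p\in Y$. The *street map* $\mathcal G_m$ is the subgraph of the 4-connected grid $\{0,\dots,m-1\}^2$ induced by the vertices that lie on a street. A vertex on both a street row and a street column is a *crossing*. Write $a=|Y|/p$ and $b=|X|/p$. Three cases have names.

- The *open grid* has $p=1$ and $a=b=1$.
- In an *aisle map*, the street columns are the multiples of some $p_1\ge2$, and the street rows are the multiples of some $p_2\ge2$. Here $a=1/p_2$ and $b=1/p_1$.
- The *parcel map* of [1] has an obstacle at the center of every $3\times3$ cell. Here $a=b=2/3$.

Densities are always measured relative to $m^2$.

**Robots.** In the *standard model*, time is discrete. In each step a robot waits or traverses an edge. No two robots may share a vertex or exchange positions.

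In the *inertial model*, time is continuous, and robots are axis-parallel unit squares whose interiors must remain disjoint. A robot makes straight moves along the graph, from rest at one vertex to rest at another. A move of length $\ell$ follows a prescribed monotone profile, the same for all robots, with speed at most $1$ and duration at most $\ell+\tau$. The fixed constant $\tau$ accounts for acceleration, braking, and a standstill for turning.

Every statement below applies to either model.

**Tasks.** Let $\mu_m^0,\mu_m^1$ be distributions on the vertices of $\mathcal G_m$. The $j$-th goal of each robot is drawn from $\mu_m^{j\bmod2}$, and all draws are independent. We assume throughout that goals are *dispersed*, which means:

- $\mu_m^i(u)\le M/m^2$ for every vertex $u$, with $M$ fixed;
- after scaling by $1/m$, each $\mu_m^i$ converges weakly to a law $\mu^i$ on $\Omega=[0,1]^2$.

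Each $\mu^i$ then has density at most $M$. Define the symmetric laws

$$\pi_m=\tfrac12(\mu_m^0\otimes\mu_m^1+\mu_m^1\otimes\mu_m^0),\qquad \pi=\tfrac12(\mu^0\otimes\mu^1+\mu^1\otimes\mu^0).$$

A robot has completed $j$ tasks once it has stood on its first $j$ goals in order. Let $N(T)$ be the total number of tasks completed by time $T$. An *online policy* knows the distributions and may use randomness, but it learns a goal only when the preceding one is completed. It is *polynomial-time* if it uses $\mathrm{poly}(m)$ computation per unit of time.

We say that *the optimal throughput is $(c+o(1))m$* if, for every $\varepsilon>0$ and all large $m$, both of the following hold.

1. Almost surely, every collision-free motion has $\limsup_T N(T)/T\le(1+\varepsilon)cm$, even if it is chosen with knowledge of all goals.
2. A polynomial-time online policy, depending on $\varepsilon$, achieves $\liminf_T N(T)/T\ge(1-\varepsilon)cm$ almost surely from every start configuration.

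### B. Rubik Tables and Local Rearrangement

**Theorem 1 (Rubik Table Routing [20, 21]).** *Every permutation of a table with at most $s$ rows and $s$ columns can be performed in $3s$ steps. Each step exchanges the contents of disjoint pairs of adjacent cells. The steps can be computed in polynomial time.*

A *single move* takes one robot to an adjacent vacant vertex. It is valid in both robot models, and single moves in disjoint rectangles can run in parallel. We use two known facts about them.

- On an $N$-vertex graph, any rearrangement achievable by single moves is achievable by $O(N^3)$ of them, computable in polynomial time [22].
- Suppose a tree has a vertex of degree at least three, and every path whose interior vertices have degree two has at most $\ell$ edges. Then every rearrangement is achievable if there are at least $\ell+2$ vacancies [22, 23].

**Lemma 2 (Local Rearrangement).** *Consider a rectangle of $\mathcal G_m$ with side lengths between $3p$ and $s$, and with at least $3s+2$ vacant vertices. Its robots can be brought to any configuration in the rectangle by $O(s^6)$ single moves inside it. The moves can be computed in polynomial time.*

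*Proof.* Any two vertices of the rectangle are joined by at most three street segments. A breadth-first tree rooted at an interior crossing therefore has depth at most $3s$, and its root has degree four. A path in this tree whose interior vertices have degree two lies on a root-to-leaf path. The two facts now apply with $\ell=3s$. ∎

### C. The Flow Program

A *traffic* is a finite measure $Q$ on axis-parallel polygonal paths in $\Omega$. For $S\subseteq\mathbb R^2$, let $h_Q(S)$ be the $Q$-integral of the horizontal length traveled inside $S$. Define $v_Q(S)$ likewise for vertical length, and put $|Q|=h_Q(\Omega)+v_Q(\Omega)$.

Let $\Lambda(\rho)$ be the supremum of the rates $\lambda$ for which some traffic $Q$ has endpoint measure $\lambda\pi$ and satisfies

$$\frac{h_Q}{a}+\frac{v_Q}{b}\le\text{area}\quad\text{(as measures)},\qquad |Q|\le\rho. \tag{1}$$

The first constraint expresses the capacity of the crossings. The second expresses the size of the fleet.

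Paths with a single bend give load densities at most $\lambda M$ in each axis, so $\Lambda(\rho)>0$ for $\rho>0$. The mean distance under $\pi$ is positive, so $\Lambda(\rho)<\infty$. The constraints are linear, so $\Lambda$ is concave and nondecreasing.

## III. An Upper Bound on Throughput

Partition $\Omega$ into $J\times J$ equal squares, called *zones*, and view them as the vertices of a grid graph. A *zone flow* $f$ of rate $\lambda$ assigns nonnegative weights to finitely many walks in this graph. The walks from $z$ to $z'$ must have total weight $\lambda\pi(z\times z')$. Let $f(e)$ be the weighted number of traversals of the undirected edge $e$, and put $|f|=J^{-1}\sum_e f(e)$.

The next lemma is used for both the upper bound and the policy. Throughout the paper, constants in $O(\eta)$ depend only on the street pattern, $M$, $\rho$ and $\lambda$.

**Lemma 3 (Smoothing).** *Let $0<\eta\le1/2$ and $J\ge\eta^{-2}$. Suppose that a traffic $Q$ satisfies:*

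*(i) the paths from $z$ to $z'$ have weight at least $\lambda\pi(z\times z')$, for all zones $z,z'$;*

*(ii) $h_Q(S)/a+v_Q(S)/b\le\mathrm{area}(S)+\eta^3$ for every closed axis-parallel rectangle $S$.*

*Then there is a zone flow $f$ of rate $\lambda$ that uses the two directions of each edge equally and has $|f|\le|Q|+O(\eta)$. Moreover, there are nonnegative functions $\alpha,\beta$ on the zones, with $\alpha+\beta\le1$, that change by $O(\eta)$ between adjacent zones and satisfy*

$$Jf(e)=\begin{cases}a\,\alpha(z)+O(\eta)&\text{for each horizontal edge }e\text{ at }z,\\ b\,\beta(z)+O(\eta)&\text{for each vertical edge }e\text{ at }z.\end{cases} \tag{2}$$

*Proof.* Decrease $Q$ so that (i) holds with equality. Replace each path $\gamma$ by $\gamma^U=(1-\eta)\gamma+\eta U$, where $U$ is uniform in $\Omega$. The new path stays in $\Omega$. Almost surely none of its bends or endpoints lies on a zone boundary, so it traces a walk of zones. Let $f_0(e)$ be the resulting edge loads.

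For $q\in\mathbb R^2$, let $S_q=\{s:q-(1-\eta)s\in\eta\Omega\}$, a square of side $\eta/(1-\eta)$. Define

$$h^*(q)=(1-\eta)\eta^{-2}h_Q(S_q),\qquad v^*(q)=(1-\eta)\eta^{-2}v_Q(S_q).$$

Let $e$ be a horizontal edge, and let $I$ be the common side of its two zones. The image of a horizontal segment $H$ crosses $I$ exactly when $\eta U\in I-(1-\eta)H$. Integrating over $U$ and over all segments gives $f_0(e)=\int_I h^*$. The same holds for vertical edges and $v^*$.

By (ii), $h^*/a+v^*/b\le1+3\eta$. If $\|q-q'\|_\infty\le1/J$, then $S_q\triangle S_{q'}$ is covered by four rectangles, each of area at most $4\eta/J\le4\eta^3$. By (ii) again, $h^*$ and $v^*$ change by at most $20\eta$ between $q$ and $q'$.

Let $\alpha(z)$ and $\beta(z)$ be the values of $h^*/a$ and $v^*/b$ at the center of $z$, divided by $1+3\eta$. They have the stated properties, and (2) holds for $f_0$.

It remains to restore the endpoints. The start zones of $\gamma$ and $\gamma^U$ differ by at most $2\eta J$ in each coordinate. Join the former to the latter by a horizontal leg followed by a vertical leg.

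Each zone is the original start of weight at most $\lambda M/J^2$. It is the shifted start of weight at most $9\lambda M/J^2$, because for each $U$ its preimage meets at most nine zones. A horizontal leg through a given edge begins in one of $O(\eta J)$ zones of that edge's row. A vertical leg through a given edge ends in one of $O(\eta J)$ zones of its column. The legs therefore add $O(\eta/J)$ to each edge load. Treat the final endpoints in the same way.

The resulting flow $f$ has rate $\lambda$ and satisfies (2). By Carathéodory's theorem, finitely many walks give the same loads and endpoint weights. Since $\pi$ is symmetric, we may average the flow with its reversal.

Finally, write $\langle\cdot\rangle$ for the average over zones. By (2),

$$|f|=\langle a\alpha+b\beta\rangle+O(\eta). \tag{3}$$

The right side is $\int_\Omega(h^*+v^*)+O(\eta)\le|Q|+O(\eta)$. ∎

**Lemma 4 (From Zone Flows to Traffic).** *Let $J\ge\eta^{-2}$. If a zone flow of rate $\lambda$ satisfies (2) with $\alpha+\beta\le1$ and has $|f|\le\rho+O(\eta)$, then $\Lambda(\rho)\ge(1-O(\eta))\lambda$.*

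*Proof.* Draw each walk through the zone centers, and translate it by a uniform vector in $[-\frac1{2J},\frac1{2J}]^2$. At a point of zone $z$, the horizontal load density is a convex combination of $Jf(e)$ over the two horizontal edges at $z$, where a missing edge counts as zero. It is therefore at most $a\alpha(z)+O(\eta)$. Likewise, the vertical density is at most $b\beta(z)+O(\eta)$.

For a walk from $z$ to $z'$, independently draw $(s,g)$ from $\pi$ conditioned on $z\times z'$. Join each of $s$ and $g$ to the corresponding end of the translated walk, horizontally and then vertically. Each connection stays in one zone, and the measures of both its ends have density at most $\lambda M$. The connections thus add load density $O(1/J)$. Dividing all weights by $1+O(\eta)$ gives a traffic that satisfies (1). ∎

**Theorem 5 (Throughput Upper Bound).** *Consider the open grid or an aisle map, with dispersed goals and $n\le(\rho+o(1))m^2$ robots, where $\rho>0$. For every $\varepsilon>0$ and all large $m$, almost surely every collision-free motion satisfies*

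$$\limsup_{T\to\infty}N(T)/T\le(1+\varepsilon)\Lambda(\rho)m.$$

*Proof.* In time $T$, each robot traverses at most $T$ edges. Also, the edges at any one vertex are traversed at most $2T$ times in total. In the standard model, this is because a vertex admits one arrival and one departure per step. In the inertial model, consider the area of the vertex's unit cell that is covered by robots. It never exceeds $1$, and each traversal contributes at least $1/2$ to its time integral.

Almost surely, the consecutive pairs in every robot's goal sequence have limiting frequencies $\pi_m$. Assume this, and call the motion between consecutive goals a *trip*. Then $N(T)=O(T)$ for fixed $m$, and the number of completed trips from $u$ to $u'$ is $N(T)\pi_m(u,u')+o(T)$.

Suppose that the bound fails for such sequences, for infinitely many $m$. Put $\lambda=(1+\varepsilon/2)\Lambda(\rho)$, fix a small $\eta$, and let $J=\lceil\eta^{-2}\rceil$. Take a large offending $m$, and then a large $T$ with $N(T)/T>(1+\varepsilon)\Lambda(\rho)m$.

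Erase the loops of each completed trip, and keep the part from its first crossing to its last. If it has no crossing, keep only its initial point. The endpoints move by at most $p$. Scale the paths by $1/m$ and give each weight $1/(mT)$. This defines a traffic $Q$ with $|Q|\le n/m^2\le\rho+\eta$. Weak convergence of $\pi_m$ gives condition (i) of Lemma 3.

On these maps, every retained path is a sequence of *links*, the straight segments between consecutive crossings. After scaling, a horizontal link has length $1/(bm)$ and a vertical link has length $1/(am)$. For a rectangle $S$, let $F$ be the weighted number of traversals of links that meet $S$. Then

$$h_Q(S)/a+v_Q(S)/b\le F/(abm).$$

Both ends of all these links lie in a set of at most $abm^2\,\mathrm{area}(S)+O(m)$ crossings. Each crossing has incident weight at most $2/m$. Hence $F\le abm\,\mathrm{area}(S)+O(1)$, which gives condition (ii) for large $m$.

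Lemmas 3 and 4 yield $\Lambda(\rho)\ge(1-O(\eta))(1+\varepsilon/2)\Lambda(\rho)$. This is false for small $\eta$. ∎

## IV. Crossing Highways at Nearly Full Capacity

This section applies to every street map. We construct one primitive that moves robots between zones and another that takes them to their goals.

### A. Layout

Let $k\ge21p$ and $w>2R$, and suppose that

$$p\mid k,\quad k\mid R,\quad R\mid w,\quad 2w\mid L,\quad L\mid D,\qquad k\le m-JD\le D.$$

The *core* is the square $[0,JD)^2$. We use three nested partitions.

- *Blocks* have side $k$ and cover the map. The last block in each coordinate has side in $[k,2k)$ and lies outside the core.
- *Districts* have side $L$ and cover the core.
- *Zones* have side $D$ and form a $J\times J$ array. The last zone in each coordinate is extended to the edge of the map.

Put $\sigma(t)=(-1)^{\lfloor t/w\rfloor}$. A street row $y$ is a *track* if $R\le y\bmod w<w-R$. It is eastbound if $\sigma(y)=1$ and westbound otherwise. Track columns are defined in the same way, with $\sigma(x)=1$ meaning northbound. Note that $\sigma$ is constant within distance $R$ of the coordinate of any track.

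In each aligned $w\times w$ square of the core, choose one crossing in the lower left $p\times p$ corner as a *parking spot*. No track passes through it.

Finally, define the *stripe* of a vertex by

$$\varphi(x,y)=\sigma(y)\,x+\sigma(x)\,y\pmod k.$$

The signs are constant on each core block. Each row and each column of such a block therefore takes every stripe value exactly once.

### B. The Highway Primitive

**Lemma 6 (Crossing Highways).** *Let $A,B$ be positive integer functions on the zones such that*

$$A(z)+B(z')\le k-21p \tag{4}$$

*whenever $z$ and $z'$ differ by at most two in each coordinate. Suppose that every robot lies in the core and is ordered either to park or to go to an adjacent zone. Suppose also that, in each district of each zone $z$, the number of robots with a given order is at most*

$$\begin{cases}\frac{aL^2}{2}\left(1-\frac{2R}{w}\right)\frac{A(z)}k&\text{for east, and for west},\\[2pt] \frac{bL^2}{2}\left(1-\frac{2R}{w}\right)\frac{B(z)}k&\text{for north, and for south},\\[2pt] L^2/w^2&\text{for park}.\end{cases} \tag{5}$$

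*Then all orders can be executed in time $(1+C_1/R)D+O(L^6)$, where $C_1$ depends only on $k$ and $\tau$. Each traveling robot ends in the translate of its district by $D$ in its direction. Each parking robot ends on a parking spot of its own district. Every block ends with at least $20k$ vacancies. The motion can be computed in polynomial time.*

*Proof.* **Seating.** In zone $z$, a horizontal *seat* is a vertex of a track row with stripe in $\{1,\dots,A(z)\}$. A vertical seat is a vertex of a track column with stripe in $\{k-B(z),\dots,k-1\}$. By (4), no vertex is both. The numbers in (5) are exactly the numbers of seats of each direction, and of parking spots, in a district.

Assign the robots to distinct suitable seats and spots in their own districts. In each core block, at least $21p$ stripes contain no seat, and each of them occurs in at least $k/p$ street rows. The block has at most one parking spot, so it has at least $20k$ vacancies. Lemma 2 thus applies to every district and realizes the assignment in time $O(L^6)$. Blocks outside the core are empty and have at least $k^2/p\ge21k$ vertices.

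Call the stripe of a robot's seat its *class*, and call its starting zone its *origin*.

**Travel.** Repeat the following two steps $D/R$ times.

1. *Run.* All traveling robots simultaneously move straight along their tracks by $R$.
2. *Re-form.* In every block, move each traveling robot to the vertex of its own track whose stripe equals its class. Parked robots return to their spots.

We show that both steps are feasible, given that each traveling robot starts the run on a vertex whose stripe equals its class.

During a run, all traveling robots have the same displacement $t\in[0,R]$ at any moment. Robots on the same track keep their spacing. Robots on parallel tracks do not overlap, and neither does a traveling robot overlap a parked one.

Now suppose that a horizontal robot starting at $(x,y)$ overlaps a vertical robot starting at $(x',y')$. Then, for some $t$, both

$$\Delta_1=x+\sigma(y)t-x'\qquad\text{and}\qquad\Delta_2=y-y'-\sigma(x')t$$

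have absolute value less than one. It follows that $|x-x'|\le R$ and $|y-y'|\le R$. Since $x'$ and $y$ are tracks, $\sigma(x)=\sigma(x')$ and $\sigma(y)=\sigma(y')$. Therefore

$$\sigma(y)\Delta_1+\sigma(x)\Delta_2=\sigma(y)(x-x')+\sigma(x)(y-y').$$

The left side has absolute value less than two. The right side is an integer congruent to $\varphi(x,y)-\varphi(x',y')$. The two classes thus differ by $-1$, $0$ or $1$ modulo $k$.

However, the two origins $z,z'$ differ by at most two in each coordinate. By (4), the sets $\{1,\dots,A(z)\}$ and $\{k-B(z'),\dots,k-1\}$ have cyclic distance at least two. This is a contradiction, so the unit squares never overlap. Taking unit speed also rules out vertex and swap conflicts in the standard model.

For the second step, recall that $k\mid R$. All horizontal robots now in a given block were therefore seated in one common block, and the same holds for the vertical robots. Robots on the same track in this block have distinct classes. By (4), horizontal and vertical robots also have distinct classes, and at least $21p$ classes are unused. The target vertices are thus distinct, and the block has at least $20k$ vacancies.

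Lemma 2 performs the second step in time $O((1+\tau)k^6)$. Each repetition therefore takes at most $R+C_1$. ∎

We call one application of Lemma 6 a *round*.

### C. Reaching the Goals with Rubik Tables

**Lemma 7 (Service Pause).** *Suppose that, after a round, each parked robot has a goal in its own zone. Suppose also that each row of blocks of each zone contains the goals of at most $D/k$ parked robots. Then all parked robots can visit their goals, and the configuration can be restored, in time $C_2D$. Here $C_2$ depends only on $k$ and $\tau$, and the motion can be computed in polynomial time.*

*Proof.* Treat all zones in parallel. View a zone as a table of blocks, which has between $D/k$ and $2D/k$ rows and columns. The content of a table cell is the block's parked robot, if there is one.

Two adjacent blocks form a rectangle with sides at most $4k$ and at least $2(20k-1)$ vacancies. By Lemma 2, they can exchange their contents in time $O((1+\tau)k^6)$, with all other robots returned to their places.

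Using Theorem 1, bring every parked robot to a block in the row of its goal. This takes at most $6D/k$ exchange steps.

Next, in every row, alternate between exchanging all odd pairs and all even pairs, for $4D/k$ steps. Under this rule each content travels to one end of its row and then to the other, so it visits every block of the row. When a robot is in the block of its goal, use Lemma 2 to bring it to the goal and back.

Finally, reverse the entire sequence of single moves. ∎

## V. A Near-Optimal Online Policy

The policy lets robots choose their zone walks independently. Each district is large enough that the resulting demand rarely exceeds its seats.

**Theorem 8 (Achievable Throughput).** *Consider any street map with dispersed goals, and let $n/m^2\to\rho$ with $0<\rho<\min(a,b)$. For every $\varepsilon>0$ there is a polynomial-time online policy that, for all large $m$ and from every start configuration, almost surely achieves*

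$$\liminf_{T\to\infty}N(T)/T\ge(1-\varepsilon)\Lambda(\rho)m.$$

*For arbitrary $\rho>0$, the same bound holds with some fleet of at most $\rho m^2$ robots.*

*Proof.* **Parameters.** Assume $\varepsilon<1$. Take a traffic satisfying (1) with rate $\lambda\ge(1-\varepsilon/2)\Lambda(\rho)$. Choose the following constants in order.

1. Choose $\theta\in(0,1/2)$ with $\frac{1-\theta}{1+2\theta}>1-\frac\varepsilon2$ and $(1-2\theta)\min(a,b)>\rho$.
2. Choose $\eta$ sufficiently small relative to $\theta$.
3. Choose a multiple $k$ of $p$ with $k\theta/4\ge21p+2$.
4. Choose a multiple $R\ge C_1/\theta$ of $k$, a multiple $w\ge16R/\theta$ of $R$, and an integer $K\ge C_2/\theta$.
5. Choose an integer $J\ge\max(\eta^{-2},\,K/\eta,\,10\lambda KMw^2)$.

Let $f,\alpha,\beta$ be given by Lemma 3. They form a finite table that does not depend on $m$. Set

$$L=2w\lceil m^{1/10}\rceil,\qquad D=L\left\lfloor\frac{m-k}{JL}\right\rfloor=(1-o(1))\frac mJ,$$

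and identify the zones of the map with the zones of $\Omega$. Define

$$A(z)=\left\lceil k\left((1-\theta)(1-\beta(z))+\tfrac\theta4\right)\right\rceil,\qquad B(z)=\left\lceil k\left((1-\theta)\beta(z)+\tfrac\theta4\right)\right\rceil.$$

For the pairs of zones in (4), we have $A(z)+B(z')\le k(1-\theta/2+O(\eta))+2$. Hence (4) holds. The horizontal and vertical limits in (5) are, respectively, at least

$$\frac{aL^2}{2}\left((1-\theta)(1-\beta(z))+\frac\theta8\right)\quad\text{and}\quad\frac{bL^2}{2}\left((1-\theta)\beta(z)+\frac\theta8\right). \tag{6}$$

**Trips.** The policy executes rounds, with a service pause after every $K$-th round. Some robots are *active*. An active robot in zone $z$ whose next goal lies in zone $z'$ makes a trip as follows.

1. It draws a walk $\omega$ from $z$ to $z'$, with probability proportional to its weight in $f$. If $\pi(z\times z')=0$, it uses a fixed walk.
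2. It follows $\omega$, one edge per round.
3. It parks for $K$ rounds.

Exactly one of these $K$ rounds is followed by a pause, during which the robot visits its goal.

The policy takes each robot to its goals in order and ignores accidental visits. Such visits can only complete tasks, and reveal later goals, earlier than planned.

The successive trips of a robot form a finite Markov chain with the following stationary law. Choose $i\in\{0,1\}$ uniformly, draw the start zone from $\mu_m^{1-i}$ and the goal from $\mu_m^i$, and then draw the walk. As $m\to\infty$, the law of the walk tends to $f/\lambda$. The mean number of rounds in a trip is therefore

$$\ell_m=J|f|/\lambda+K+o(1).$$

The *state* of a robot consists of its trip and its current round within that trip. Giving each state the probability of its trip divided by $\ell_m$ yields a stationary law for the states.

Use $n_A=\lfloor(1-\theta)\lambda\ell_m m^2/J\rfloor$ active robots. By (3) and the choice of $J$,

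$$n_A/m^2=(1-\theta)|f|+O(\eta)=(1-\theta)\langle a\alpha+b\beta\rangle+O(\eta). \tag{7}$$

Since $|f|\le\rho+O(\eta)$, we have $n_A\le n$. In stationarity, the expected number of trips that end in a given round is

$$r=n_A/\ell_m=(1-\theta+o(1))\lambda m^2/J.$$

**Remaining robots.** Each of the other $n-n_A$ robots shuttles back and forth across one horizontal edge of the zone graph. Consider such an edge, with left zone $z$, and one of the $(D/L)^2$ district positions within a zone. At each end of the edge, we allow up to

$$\left\lfloor(1-\theta)\bigl(1-\alpha(z)-\beta(z)\bigr)aL^2/2\right\rfloor$$

shuttling robots in that position. These allowances total $m^2[(1-\theta)a\langle1-\alpha-\beta\rangle+O(\eta)]$. Together with the active robots in (7), they accommodate

$$m^2\bigl[(1-\theta)\langle a(1-\beta)+b\beta\rangle+O(\eta)\bigr]\ge m^2\bigl[(1-\theta)\min(a,b)-O(\eta)\bigr]>n$$

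robots. All remaining robots can thus be assigned.

**Sessions.** Time is divided into sessions of equal length. Each session consists of a reset followed by $m^9$ rounds and their pauses.

In the reset, each active robot independently draws a stationary state and a uniform district position. The goal of this initial trip is fictitious. The robot then visits its pending real goal, and one more if necessary, so that its next real goal has the correct parity to follow the fictitious one. That goal and all later ones have not been inspected by the policy, so they are independent of its past choices.

Finally, all robots move to their assigned districts. The reset uses at most $2n+1$ applications of Lemma 2 to the whole map, which has $\Theta(m^2)$ vacancies. It takes time $O(m^8)$.

An *overflow* occurs if the planned orders violate (5), or the planned goals violate the row condition of Lemma 7. If one occurs, including for the initial draw, all robots stand still for the rest of the session.

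**Overflows are rare.** Consider the planned states, continued regardless of overflows. In every round, the active robots have independent stationary states. Rounds preserve district positions, so these remain uniform and independent of the states. Every relevant count of active robots is therefore binomial.

Fix a district in zone $z$ and an edge $e$ at $z$. The expected number of active robots ordered from this district across $e$ is

$$r\left(\frac{f(e)}{2\lambda}+o(1)\right)\frac{L^2}{D^2}=\frac{L^2}{2}\bigl((1-\theta)Jf(e)+o(1)\bigr).$$

Apply (2) and add the shuttling robots. The expected demand in a horizontal or vertical direction is, respectively, at most

$$\frac{aL^2}{2}\bigl((1-\theta)(1-\beta(z))+O(\eta)\bigr)\quad\text{or}\quad\frac{bL^2}{2}\bigl((1-\theta)\beta(z)+O(\eta)\bigr).$$

Each is below the corresponding limit (6) by a constant multiple of $L^2$.

For any vertex set $S$, the expected number of parked robots with goals in $S$ is at most $rKM|S|/m^2$. A zone has at most $4D^2$ vertices. A district thus contains, in expectation, at most

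$$(4+o(1))\lambda KML^2/J\le L^2/(2w^2)$$

parked robots. A row of blocks in a zone has at most $4kD$ vertices. In expectation, it contains the goals of at most $4\lambda KMkD/J\le D/(2k)$ parked robots.

By Chernoff's bound, each limit is exceeded with probability at most $e^{-cL^2}$, for some $c>0$ independent of $m$. A session involves polynomially many limits. It therefore overflows with probability at most $e^{-c'm^{1/5}}$, for some $c'>0$.

**Throughput.** Each robot has only one fictitious trip per session, and at most $nm^9$ trips end in a session. The expected number of real trips finished in a session is thus $(1-o(1))rm^9$.

By Lemmas 6 and 7, a session lasts at most $(1+2\theta+o(1))Dm^9$. The trip counts of different sessions are independent and identically distributed. By the strong law of large numbers, almost surely

$$\liminf_{T\to\infty}\frac{N(T)}T\ge\frac{(1-o(1))r}{(1+2\theta)D}\ge\left(\frac{1-\theta}{1+2\theta}-o(1)\right)\lambda m\ge(1-\varepsilon)\Lambda(\rho)m.$$

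All motions are computed in polynomial time.

For the last statement, drop the second condition on $\theta$ and use only the active robots. By (7), their number is at most $\rho m^2$, and also at most $((1-\theta)\max(a,b)+O(\eta))m^2$. The map has at least $\max(a,b)m^2-O(m)$ vertices, so the reset still has enough vacancies. The rest of the proof is unchanged. ∎

Theorems 5 and 8 together give the main result.

**Theorem 9 (Optimal Life-Long Throughput).** *Consider the open grid or an aisle map, with dispersed goals, in the standard model or in the inertial model with fixed $\tau$. If $n/m^2\to\rho$ with $0<\rho<\min(a,b)$, then the optimal throughput is*

$$(\Lambda(\rho)+o(1))\,m.$$

*On the open grid, this covers every $\rho\in(0,1)$. If the fleet size may be chosen freely, the optimal throughput is $(\Lambda(1)+o(1))m$.*

The program (1) involves neither $\tau$ nor the information available to the planner. Under the hypotheses of Theorem 9, inertia and ignorance of future goals therefore both cost a vanishing fraction of the throughput.

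## VI. Uniformly Random Goals

Suppose that goals are uniform on the vertices of the map. Then $\pi$ is uniform on $\Omega\times\Omega$, and its mean Manhattan distance is $2/3$. Hence $\Lambda(\rho)\le3\rho/2$. Equality holds as long as shortest paths can be spread evenly enough.

**Proposition 10 (Free-Flow Threshold).** *For uniform goals on any street map, $\Lambda(\rho)=3\rho/2$ whenever $\rho\le\frac45\min(a,b)$. On the open grid, there is $\rho^*\in[4/5,1)$ such that $\Lambda(\rho)=3\rho/2$ if and only if $\rho\le\rho^*$.*

*Proof.* Let $\psi(t)=(2t-1)^2$, whose mean on $[0,1]$ is $1/3$. Route from $(x_0,y_0)$ to $(x_1,y_1)$ along a path with one bend. Go horizontally first with probability

$$\frac12+\frac{\psi(y_0)-\psi(y_1)+\psi(x_1)-\psi(x_0)}4\in[0,1],$$

and vertically first otherwise. This rule favors legs that are far from the center.

A horizontal leg passes abscissa $x$ with probability $2x(1-x)=(1-\psi(x))/2$. Given this event, $\psi(x_1)-\psi(x_0)$ has mean zero by symmetry. Adding the cases $y_0=y$ and $y_1=y$, the horizontal load density at $(x,y)$ per unit rate is

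$$\frac{1-\psi(x)}2\left(\frac56+\frac{\psi(y)}2\right).$$

The vertical density is obtained by exchanging $x$ and $y$. Their sum is

$$\frac56-\frac{\psi(x)+\psi(y)}6-\frac{\psi(x)\psi(y)}2\le\frac56.$$

At rate $3\rho/2$, this traffic has total length $\rho$ and load density at most $5\rho/4$. It satisfies (1) when $\rho\le\frac45\min(a,b)$.

For the second claim, consider the four corner squares of $\Omega$ with small side $\delta$. Shortcut a path from $s$ to $g$ between its first and last visits to each square in turn. The result has length at most $8\delta$ inside the squares, and its length outside them does not increase.

If the result meets the square at the origin, its length is at least

$$\|s\|_1+\|g\|_1-4\delta=\|s-g\|_1+2\min(x_0,x_1)+2\min(y_0,y_1)-4\delta.$$

The length outside the squares is thus at least $\|s-g\|_1$, unless $\min(x_0,x_1)+\min(y_0,y_1)<6\delta$ or the analogous condition holds at another corner. These exceptions have probability $O(\delta^2)$. Even then, the outside length is at least $\|s-g\|_1-8\delta$.

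Every feasible rate on the open grid therefore satisfies

$$\lambda\left(\tfrac23-O(\delta^3)\right)\le1-4\delta^2.$$

For small $\delta$, this gives $\Lambda(1)<3/2$. Since $\Lambda$ is concave and bounded above by $3\rho/2$, equality holds on an interval $[0,\rho^*]$ with $\rho^*<1$. ∎

**Corollary 11 (Collision-Ignoring Throughput Is Attainable).** *For uniform goals on any street map, with $n/m^2\to\rho$ and $0<\rho\le\frac45\min(a,b)$, the optimal throughput is $(1+o(1))\frac{3n}{2m}$. This covers $\rho\le4/5$ on the open grid and $\rho\le8/15$ on the parcel map.*

*Proof.* Theorem 8 and Proposition 10 give the policy. For the upper bound, the robots traverse at most $nT$ edges in time $T$. Almost surely, the long-run mean distance between consecutive goals is at least $(2/3-o(1))m$. ∎

## VII. Conclusion and Discussion

For dispersed random goals on large open grids, a single flow program determines the optimal life-long throughput at every density below one. An online polynomial-time policy attains it within any fixed factor $1-\varepsilon$, also for robots with inertia. In the uniform setting of [1], the optimality ratio rises from $2/9$ to $1-\varepsilon$. Several questions remain.

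**Finite grids and horizons.** Our policy uses several widely separated scales, and its sessions have high polynomial length. We have made no experimental evaluation. The true rate of convergence to $\Lambda(\rho)$, and its dependence on $\tau$, are open.

**Multi-lane streets.** Theorem 8 applies to every street map, but Theorem 5 does not. On wide streets, robots can cut the corners of intersections and change lanes between them. Frequent turning may then raise capacity, so inertia could matter to first order. We do not determine the maximum throughput of the parcel map.

**Concentrated stations.** If pickups occur at only $O(m)$ stations, a throughput of order $m$ requires stations to be used at a constant rate. The time needed to stop is then no longer negligible, and the flow program would need additional constraints.

**The highest densities.** Theorem 9 leaves open full occupancy on the open grid, and prescribed densities $\rho\ge\min(a,b)$ on aisle maps. We also do not know the exact value of $\rho^*$.
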